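# Minimax estimation of the template of warped distributions with Wasserstein's distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe $J$ independent samples of size $n$, each drawn from an unknown deformation of one template. The template is an arbitrary probability on the unit ball of $\mathbb R^d$, $d\geqslant3$, and the deformations lie in a compact neighbourhood of the identity in a closed group of affine maps. If this neighbourhood contains the rotations of a coordinate plane, we prove that the minimax 1-Wasserstein risk for the template, up to deformation, is of order
$$(nJ)^{-1/d}+(n\log J)^{-1/2}+n^{-1}$$
for all $n\geqslant 1$ and $J\geqslant2$. The same rate holds for every group of positive dimension when $\log J\leqslant n/\log^2(en)$. Thus the warped samples are worth one sample of size $nJ$ exactly as long as $J\lesssim n^{d/2-1}(\log n)^{d/2}$. We also give results for Hölder templates and for general smooth parametric deformations. As a consequence, for a compact group of orthogonal maps, the $n$-point invariants determine any probability on the ball up to an error $O(1/n)$.

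*Keywords:* Wasserstein distance, deformation, template, minimax rate, orbit recovery.

## 1. Introduction

Samples are registered in order to be merged. Each one is too small to reveal their common distribution, and each carries its own distortion. Agulló-Antolín et al. (2015) model this situation by
$$X_{ij}=g_j(\varepsilon_{ij}),\qquad 1\leqslant i\leqslant n,\quad 1\leqslant j\leqslant J, \tag{1}$$
where the $\varepsilon_{ij}$ are i.i.d. with unknown law $\mu$ and the $g_j$ are unknown members of a parametric family. They align each sample on the pooled one and prove consistency for fixed $J$. One of their reasons for pooling is that the registered data should resemble a sample of size $nJ$ from $\mu$.

We determine how far this is true, for any method of estimation. The stake is large: in dimension $d\geqslant3$, one sample gives a Wasserstein error $n^{-1/d}$, whereas a sample of size $nJ$ gives $(nJ)^{-1/d}$. On the other hand, the number of nuisance parameters grows with $J$, as in (Neyman and Scott, 1948). We make no identifiability or genericity assumption. In particular, when rotations are allowed, a nearly symmetric template prevents us from standardizing the samples through a few moments.

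For fixed $J$, limit laws in this model are known on the line, see (Lescornel and Loubes, 2012) and (del Barrio et al., 2019). Templates are estimated by barycenters in (Boissard et al., 2015), (Bigot et al., 2018) and (Zemel and Panaretos, 2019), starting from a separate estimate of each law. Bigot et al. (2013) treat Poisson intensities under random shifts of known distribution. The literature on orbit recovery, for instance (Bandeira et al., 2020, 2023) and (Balanov et al., 2025), studies the related problem of a band-limited or finite-dimensional signal in Gaussian noise, often assumed to be generic.

The results closest to ours concern populations of one-dimensional objects. Tian et al. (2017) and Vinayak et al. (2019) found the rates $n^{-1}$ and $(n\log J)^{-1/2}$ for the distribution of the biases of $J$ coins, each tossed $n$ times. Bourarach et al. (2026) found three analogous regimes for barycenters on an interval. We borrow from this line of work the idea of estimating a mixing distribution rather than its members. In (1), however, the mixing distribution sits on an unknown orbit in an infinite-dimensional space, and the usual polynomial approximation bounds deteriorate with the dimension. Our main tool is an inversion inequality for such mixtures, Proposition 4.2, which loses only logarithms of the dimension. These are absorbed by the multiscale structure of the Wasserstein distance.

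Section 2 defines the risks and Section 3 states the results. Section 4 describes the estimator and Section 5 gives examples. All proofs are in Section 6.

## 2. A model for many warped samples

We write $g\mu$ for the image of $\mu$ under $g$, and $\xi(f)=\int f\,d\xi$. The closed unit ball of $\mathbb R^d$ is $B$. We use the distance
$$W_1(\mu,\nu)=\sup\{(\mu-\nu)(f): f\text{ is 1-Lipschitz}\}.$$

In (1), the maps $g_1,\dots,g_J$ are arbitrary elements of a known set $\Lambda$. The $j$-th sample has law $\mu_j=g_j\mu$ and empirical law $\mu_j^{(n)}$. Throughout, $n\geqslant1$, $J\geqslant2$, and
$$N=nJ,\qquad L=\min(\log J,\,n).$$
Hence $(nL)^{-1/2}\asymp(n\log J)^{-1/2}+n^{-1}$.

When $\Lambda$ lies in a group $G$, the template is only defined up to deformation. The natural loss and risk are then
$$W_G(\nu,\mu)=\inf_{g\in G}W_1(g\nu,\mu),\qquad \mathcal R=\inf_{\hat\mu}\ \sup_{\mu,\,g_1,\dots,g_J}\mathbf E\,W_G(\hat\mu,\mu).$$
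Agulló-Antolín et al. (2015) remove the ambiguity by taking the first sample as a reference. This gives a second risk,
$$\mathcal R_1=\inf_{\hat\mu}\ \sup_{\mu,\ g_1=\mathrm{Id},\ g_2,\dots,g_J}\mathbf E\,W_1(\hat\mu,\mu).$$

## 3. Estimation of the template

### 3.1. Assumptions

**(A1)** Either $d\geqslant3$, or $d=2$ and $J\geqslant n^{\epsilon}$ for a fixed $\epsilon>0$.

**(A2)** The template ranges over $\mathcal P_\beta$, for a known $\beta\geqslant0$. Here $\mathcal P_0$ is the set of all probabilities on $B$. For $\beta>0$, $\mathcal P_\beta$ consists of those whose density, extended by zero, has $\beta$-Hölder norm at most $H$. The constant $H$ is fixed and large enough in terms of $d$ and $\beta$.

We set
$$\gamma=\frac{\beta+1}{2\beta+d}.$$
For $d\geqslant3$, $N^{-\gamma}$ is the usual minimax rate for $N$ undeformed observations, see (Niles-Weed and Berthet, 2022).

**(A3)** $\Lambda=\{\varphi_\theta:\theta\in\Theta\}$ with $\Theta\subset\mathbb R^p$ compact. For $\theta$ in a neighbourhood of $\Theta$, $\varphi_\theta$ is a diffeomorphism of $\mathbb R^d$, and both $\varphi_\theta(x)$ and $\varphi_\theta^{-1}(x)$ are $C^\infty$ in $(\theta,x)$.

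The sharp results hold in the following case of **A3**.

**(A4)** $G$ is a closed group of invertible affine maps of $\mathbb R^d$, and $\Lambda$ is a compact neighbourhood of the identity in $G$.

Constants $c,C>0$ may depend on $d,\epsilon,\beta,H$ and $\Lambda$, but never on $n$, $J$ or $\mu$.

### 3.2. Main results

**Theorem 3.1.** *Under **A1**, **A2** and **A4**,*
$$\mathcal R\leqslant C\left(N^{-\gamma}+(nL)^{-1/2}\right).$$
*The reverse inequality holds, with a smaller constant, in each of the following cases:*

*(a) $\Lambda$ contains all rotations of the first two coordinates, and $L^{2\beta+1}\leqslant n$. The last condition always holds when $\beta=0$.*

*(b) $\beta=0$, $\dim G\geqslant1$, and $\log J\leqslant n/\log^2(en)$.*

For $\beta=0$ and $d\geqslant3$, case (a) gives three regimes.

| Number of samples | Order of $\mathcal R$ |
|---|---|
| $J\lesssim n^{d/2-1}(\log n)^{d/2}$ | $(nJ)^{-1/d}$ |
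| $n^{d/2-1}(\log n)^{d/2}\lesssim J\leqslant e^n$ | $(n\log J)^{-1/2}$ |
| $J\geqslant e^n$ | $n^{-1}$ |

Case (a) also shows that, under rotations and for $J$ polynomial in $n$, no Hölder smoothness improves the term $(n\log J)^{-1/2}$.

With a reference sample, the logarithmic gain disappears.

**Theorem 3.2.** *Under **A1**, **A2** and **A4**, if $\dim G\geqslant1$, then $\mathcal R_1\asymp N^{-\gamma}+n^{-1/2}$.*

Pooling also works without any group structure.

**Theorem 3.3.** *Under **A1** to **A3**, there are estimators $\hat\mu_1,\dots,\hat\mu_J$ such that*
$$\mathbf E\max_{j\leqslant J}W_1(\hat\mu_j,\mu_j)\leqslant C\left(N^{-\gamma}+\sqrt{\frac{\log N}{n}}\right).$$

Finally, letting $J\to\infty$ gives a deterministic statement.

**Corollary 3.4.** *Let $d\geqslant2$, and let $G$ be a closed subgroup of $O(d)$ with Haar probability $dg$. If $\mu,\nu\in\mathcal P_0$ satisfy $\int(g\mu)^{\otimes n}dg=\int(g\nu)^{\otimes n}dg$, then*
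$$W_G(\nu,\mu)\leqslant C/n.$$
*The order $1/n$ is optimal if $G$ contains the rotations of the first two coordinates.*

For $G=O(d)$, the hypothesis says that the Gram matrix of $n$ independent points has the same law under $\mu$ and $\nu$. The corollary is therefore a quantitative Euclidean counterpart of the reconstruction theorem of Gromov (1999).

The lower bounds also hold for $W_2$, since $W_2\geqslant W_1$. The upper bounds are proved for $W_1$ only. They are attained by a new estimator, for which we claim no computational efficiency.

## 4. Construction of the estimator

We describe the procedure for samples made of four independent blocks of $n$ points. Replacing $n$ by $\lfloor n/4\rfloor$ then changes only the constants, and the bounds are trivial for $n<4$. In each step, $\mu_j^{(n)}$ refers to the block in use.

Put $d_*=d$ if $d\geqslant3$, and
$$r=N^{-(\beta+1)/(2\beta+d_*)}.$$
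If $d=2$, take $d_*>2$ so close to 2 that $r\leqslant C(n\log J)^{-1/2}$, which **A1** allows. It suffices to prove the upper bounds with $r$ in place of $N^{-\gamma}$. Fix $a_0\in(0,1)$ with $(1-a_0)d_*>2$, and an integer $s\geqslant(\beta+2)/a_0$.

Let $\Gamma=\Lambda\Lambda^{-1}\Lambda$. Let $Q$ be a centred cube such that $Q/2$ contains the images of $B$ under all products of at most eight elements of $\Lambda\cup\Lambda^{-1}$. We use two scales of test functions:

- $\mathcal C_k$ is the set of $f\in C^s(\mathbb R^d)$ with $\|\partial^af\|_\infty\leqslant2^{k|a|}$ for $|a|\leqslant s$.
- $\Pi_k$ is the space of real polynomials of degree at most $2^k$, with the norm $\|f\|=\sup_Q|f|$.

For a difference $\xi$ of two probabilities on $Q/2$, set
$$[\xi]_k=\sup_{f\in\mathcal C_k}\xi(f),\qquad |\xi|_k=\sup_{f\in\Pi_k,\ \|f\|\leqslant1}\xi(f),\qquad \|\xi\|_{(m)}=\sum_{k\geqslant m}2^{-k}[\xi]_k.$$
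The norm $\|\cdot\|_{(0)}$ dominates $W_1$ up to a constant. For large $m$, $\|\cdot\|_{(m)}$ discounts the coarse scales.

**First step: the fine scales.** These can be recovered by registering the samples.

**Proposition 4.1.** *Assume **A2** and **A3**, and let $m\geqslant0$. From the first two blocks one can construct $\tilde\mu\in\mathcal P_\beta$ and $\hat g_1,\dots,\hat g_J\in\Gamma$ such that, with probability at least $1-C/N$,*
$$\max_j\|\hat g_j\tilde\mu-\mu_j\|_{(m)}\leqslant C\left(r+2^{-m}\sqrt{\frac{\log N}n}\right).$$
*The constant does not depend on $m$.*

**Second step: the coarse scales.** Here the registration errors are too large, and we remove them collectively. For a probability $\pi$ on a finite set of measures, write
$$\hat\pi(f)=\int e^{\mathrm i\xi(f)}\,\pi(d\xi).$$

**Proposition 4.2.** *Let $\mu,\nu\in\mathcal P_0$, and let $S$ be the set of affine images of $\mu$ or $\nu$ which are supported in $Q/2$. Let $m\geqslant1$ and $\Omega>0$. Let $\pi,\pi'$ be probabilities on a finite set $T\subset S$ whose $|\cdot|_m$-diameter is at most $4^m/\Omega$. Suppose that*
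$$|\hat\pi(f)-\hat\pi'(f)|\leqslant e^{-C_1m^6}\quad\text{for all }f\in\Pi_m\text{ with }\|f\|\leqslant\Omega.$$
*Then there are $\xi\in\operatorname{supp}\pi$ and $\xi'\in\operatorname{supp}\pi'$ such that*
$$|\xi-\xi'|_k\leqslant C_1(k+1)^{10}/\Omega\quad\text{for all }0\leqslant k\leqslant m.$$
*Here $C_1$ is a constant depending only on $d$.*

We now define the estimator under **A4**, in the main case where $J$ lies between a small power of $n$ and $e^n$. Set
$$\delta=r+(n\log J)^{-1/2},\qquad\Omega=\frac1{16\delta},\qquad m=\lceil\log_2\log N\rceil,\qquad\lambda=\frac n8.$$
Apply Proposition 4.1 with this $m$. Register the third block by $Y_{ij}=\hat g_j^{-1}(X_{ij})$, and put
$$T_j(f)=\sum_{l=0}^n e^{-\lambda}\frac{\lambda^l}{l!}\prod_{i=1}^l\left(1+\frac{\mathrm if(Y_{ij})}\lambda\right).$$
The estimator $\hat\mu$ is any $\nu\in\mathcal P_\beta$ for which there exist $h_1,\dots,h_J\in\Gamma^{-1}\Lambda$ with
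$$\max_j\|h_j\nu-\tilde\mu\|_{(m)}\leqslant C_2\delta,\qquad \sup_{f\in\Pi_m,\ \|f\|\leqslant\Omega}\left|\frac1J\sum_{j}\left(e^{\mathrm i(h_j\nu)(f)}-T_j(f)\right)\right|\leqslant J^{-1/5}, \tag{2}$$
where $C_2$ is a large constant.

Whenever a set of constraints has no solution, we return a fixed value. All constraints are closed conditions on compact sets, so measurable selections exist. When test functions are chosen as a function of an estimated template, we first round it to a finite $1/N$-net of $\mathcal P_\beta$ for $\|\cdot\|_{(0)}$. This affects none of the bounds.

## 5. Applications

### 5.1. Example 1: Location/scale model

Take $G=\{x\mapsto ax+b:\ a>0,\ b\in\mathbb R^d\}$, or the translations alone. Theorem 3.1(b) applies. A single unknown real parameter per sample, however small its fixed range, is already enough to produce the term $(n\log J)^{-1/2}$.

### 5.2. Example 2: Rigid and affine transformations

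Take for $G$ the rotations, the rigid motions or the whole affine group, with $\Lambda\supset SO(d)$. For $d\geqslant3$, Theorem 3.1(a) gives the rate over $\mathcal P_0$ for all $n$ and $J$. For three-dimensional point clouds, the unknown poses cost nothing in rate until $J$ is of order $\sqrt n(\log n)^{3/2}$.

### 5.3. Example 3: Composition

Suppose that we observe $F(g_j(\varepsilon_{ij}))$, with $F$ a known homeomorphism. Applying $F^{-1}$ to the data brings us back to (1). This covers coordinatewise logistic transforms of a scale model.

### 5.4. Example 4: Flows of differential equations

Let $\varphi_\theta$ be the time-one flow of a vector field $v(\theta,x,t)$ which is $C^\infty$ and vanishes for $x$ outside a fixed bounded set. Then **A3** holds for $\theta$ in any compact set. By Theorem 3.3, if $d\geqslant3$ and $J\leqslant n^{d/2-1}(\log n)^{-d/2}$, all the laws $\mu_j$ are estimated simultaneously at the rate $(nJ)^{-1/d}$. This would be the optimal rate over $\mathcal P_0$ even if the deformations were known.

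## 6. Appendix

### 6.1. Comparison of the norms

Both $[\xi]_k$ and $|\xi|_k$ increase with $k$ and are at most 2. Write $W_1(\xi)$ for the distance between two probabilities whose difference is $\xi$. The chain rule and a fixed cutoff give
$$[g\xi]_k\leqslant C[\xi]_k \tag{3}$$
for every product $g$ of boundedly many elements of $\Lambda\cup\Lambda^{-1}$. We also have
$$|\xi|_k\leqslant C[\xi]_k,\qquad W_1(\xi)+\|\xi\|_{(0)}\leqslant C\sum_{k\geqslant0}2^{-k}|\xi|_k. \tag{4}$$

The first bound in (4) follows from Bernstein's inequality, which gives $|\partial^af|\leqslant C2^{k|a|}\|f\|$ on $3Q/4$ for $f\in\Pi_k$, and from a cutoff.

For the second, Jackson's theorem approximates a 1-Lipschitz function on $Q$ within $C2^{-l}$ by an element of $\Pi_l$. For $l\geqslant k$, it approximates an element of $\mathcal C_k$ within $C4^{k-l}$. Telescoping gives the bound on $W_1(\xi)$, and also $[\xi]_k\leqslant C\sum_{l\geqslant k}4^{k-l}|\xi|_l$. Summing the latter against $2^{-k}$ completes (4).

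In particular,
$$W_1(\xi)\leqslant C\|\xi\|_{(0)},\qquad\|\xi\|_{(0)}\leqslant C\sum_{k<m}2^{-k}|\xi|_k+C\|\xi\|_{(m)}. \tag{5}$$

### 6.2. Proofs of Proposition 4.1 and Theorem 3.3

We use a multiscale form of the minimum distance method of Yatracos (1985). Define $K$ by $2^K\leqslant N^{1/(2\beta+d_*)}<2^{K+1}$, so that $r\asymp2^{-(\beta+1)K}$. For $0\leqslant k\leqslant K$, write $i=K-k$ and $\epsilon_k=2^{-\beta K-2i}$. Put $e_m=r+2^{-m}\sqrt{\log N/n}$.

**Step 1.** *The class $\mathcal P_\beta$ has a $C\epsilon_k$-net $\mathcal N_k$ for $[\cdot]_k$ with*
$$\log|\mathcal N_k|\leqslant C(i+1)2^{d_*(k+a_0i)}. \tag{6}$$

Take continuous, compactly supported orthonormal wavelets with $s$ vanishing moments, and include the scaling functions in level 0. Let $w_l(\xi)$ be the vector of the numbers $\xi(\psi(2^l\cdot-x))$ at level $l$.

On $\mathcal P_\beta$, this vector lies in an $\ell^1$-ball of radius $C2^{-\beta l}$ and dimension at most $C2^{ld}$. Expanding $f\in\mathcal C_k$ in the wavelet basis gives
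$$[\xi]_k\leqslant C\sum_{l\geqslant0}2^{-s(l-k)_+}\|w_l(\xi)\|_1.$$
Let $k'=k+\lceil a_0i\rceil$. The levels $l>k'$ contribute at most $C2^{-sa_0i-\beta k}\leqslant C\epsilon_k$. For $l\leqslant k'$, cover the ball of level $l$ with precision $2^{l-k'}\epsilon_k$. By the volume bound, this takes at most $\exp(C2^{ld}(1+i+k'-l))$ points. Multiplying these numbers proves (6).

**Step 2.** *Construction of $\tilde\mu$.*

By **A3**, there is $\Gamma_0\subset\Gamma$ with $|\Gamma_0|\leqslant N^C$ which approximates every $g\in\Gamma$ within $N^{-2}$, uniformly on $B$. If $a$ approximates $g$, then
$$[g\nu-a\nu]_k\leqslant C2^kN^{-2}\quad\text{for all }k,\qquad \|g\nu-a\nu\|_{(0)}\leqslant C/N.$$
For $k\leqslant K$, the first bound is at most $C\epsilon_k$.

For $\nu,\nu'\in\mathcal N_k$ and $a,a'\in\Gamma_0$, choose $f_{\nu\nu'aa'}\in\mathcal C_k$ at which $a\nu-a'\nu'$ attains at least half of its $[\cdot]_k$-norm. Let $\mathcal T_k$ be the set of all tuples $(f_{\nu\nu'a_ja_j'})_{j\leqslant J}$. The pair $(\nu,\nu')$ is common to all $j$, so
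$$\log|\mathcal T_k|\leqslant2\log|\mathcal N_k|+CJ\log N.$$
Define the seminorm
$$\Delta_k\big((\xi_j)_j\big)=\max_{(f_j)\in\mathcal T_k}\left|\frac1J\sum_j\xi_j(f_j)\right|.$$
Approximating in the nets and using (3), we get for all $\nu,\nu'\in\mathcal P_\beta$ and $h_j,h_j'\in\Lambda$
$$\frac1J\sum_j[h_j\nu-h_j'\nu']_k\leqslant2\Delta_k\big((h_j\nu-h_j'\nu')_j\big)+C\epsilon_k. \tag{7}$$

By Hoeffding's inequality, with probability at least $1-1/N$,
$$\Delta_k\big((\mu_j-\mu_j^{(n)})_j\big)\leqslant t_k:=C\sqrt{\frac{\log|\mathcal N_k|+J\log N}N}\quad\text{for all }k\leqslant K.$$
Choose $\tilde\mu\in\mathcal P_\beta$ and $\tilde g_j\in\Lambda$ satisfying these inequalities with $\tilde g_j\tilde\mu$ in place of $\mu_j$. Put $\zeta_j=\tilde g_j\tilde\mu-\mu_j$. On the event above, (7) gives
$$\frac1J\sum_j[\zeta_j]_k\leqslant4t_k+C\epsilon_k\qquad(k\leqslant K).$$

For $k>K$ we use
$$[\zeta_j]_k\leqslant\|\zeta_j\|_{TV}\leqslant C\left([\zeta_j]_K+2^{-\beta K}\right).$$
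This is trivial if $\beta=0$. If $\beta>0$, convolve the Hölder density of $\zeta_j$ with a smooth compactly supported kernel of order greater than $\beta$ and bandwidth $2^{-K}$. The $L^1$ error is at most $C2^{-\beta K}$, and the convolution has $L^1$ norm at most $C[\zeta_j]_K$.

By (6) and the choice of $a_0$,
$$\sum_{k\leqslant K}2^{-k}\left(\epsilon_k+\sqrt{\frac{\log|\mathcal N_k|}N}\right)\leqslant Cr\sum_{i\geqslant0}\left(2^{-i}+\sqrt{i+1}\;2^{\,i-(1-a_0)d_*i/2}\right)\leqslant Cr.$$
Hence $J^{-1}\sum_j\|\zeta_j\|_{(m)}\leqslant Ce_m$, and $\|\zeta_{j_0}\|_{(m)}\leqslant Ce_m$ for some $j_0$. Apply $g_jg_{j_0}^{-1}$ to $\zeta_{j_0}$ and use (3). For every $j$, we obtain $a_j\in\Gamma_0$ with
$$\|a_j\tilde\mu-\mu_j\|_{(m)}\leqslant Ce_m.$$

**Step 3.** *Construction of the $\hat g_j$.*

Condition on the first block and use the second. For $a,a'\in\Gamma_0$, choose $F_{aa'}=\sum_{k\geqslant m}2^{-k}f_k$, with $f_k\in\mathcal C_k$, at which $a\tilde\mu-a'\tilde\mu$ attains at least half of its $\|\cdot\|_{(m)}$-norm. Set $D(\xi)=\max_{a,a'}|\xi(F_{aa'})|$, so that $D\leqslant\|\cdot\|_{(m)}$.

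Since $|F_{aa'}|\leqslant2^{1-m}$, Hoeffding's inequality gives $\max_jD(\mu_j^{(n)}-\mu_j)\leqslant Ce_m$ with probability at least $1-1/N$. Let $\hat g_j$ minimize $D(a\tilde\mu-\mu_j^{(n)})$ over $a\in\Gamma_0$. Then
$$\|\hat g_j\tilde\mu-a_j\tilde\mu\|_{(m)}\leqslant2D(\hat g_j\tilde\mu-a_j\tilde\mu)\leqslant4D(a_j\tilde\mu-\mu_j^{(n)})\leqslant Ce_m.$$
This proves Proposition 4.1. Theorem 3.3 follows from (5), with $m=0$ and $\hat\mu_j=\hat g_j\tilde\mu$. □

### 6.3. Proof of Proposition 4.2

In this subsection, constants depend only on $d$, and $\kappa=k+1$.

We use the following result of Warren (1968), in the form which allows zero signs (Pollack and Roy, 1993). *Any $M$ real polynomials of degree at most $\Delta$ in $q$ variables realize at most $(C_qM\Delta)^q$ sign vectors in $\{-1,0,1\}^M$.* It applies here because, for $f\in\Pi_k$, the numbers $(g\mu)(f)$ and $(g\nu)(f)$ are polynomials of degree at most $2^k$ in the $d^2+d$ coefficients of $g$.

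**Lemma 6.1.** *(a) Let $R\geqslant u>0$. A subset of $S$ whose mutual $|\cdot|_k$-distances lie in $(u,R]$ has at most $(2^\kappa R/u)^C$ elements.*

*(b) The unit ball of $\Pi_k$ contains a set $\mathcal F_k$, with $2\leqslant|\mathcal F_k|\leqslant2^{C\kappa}$, such that*
$$|\xi-\xi'|_k\leqslant2\max_{f\in\mathcal F_k}|(\xi-\xi')(f)|\quad\text{for all }\xi,\xi'\in S.$$

*Proof.* Let $e_1,\dots,e_D$ be an Auerbach basis of $\Pi_k$. Then $D\leqslant2^{\kappa d}$ and
$$\max_l|\xi(e_l)|\leqslant|\xi|_k\leqslant D\max_l|\xi(e_l)|.$$
On the subset in (a), each coordinate $\xi(e_l)$ ranges in an interval of length $R$. Cut this interval into pieces of length at most $u/D$. Distinct elements of the subset then have distinct sign vectors relative to the cuts. There are at most $3D^2R/u$ cuts in all, so Warren's bound gives (a).

The same count applies to the measures $t(\xi-\xi')$ of norm one, with $t\in\mathbb R$ and $\xi,\xi'\in S$. Indeed, their coordinates are polynomials of degree at most $2^k+1$ in $2(d^2+d)+1$ variables. They therefore admit a $1/2$-net of size $2^{C\kappa}$. Taking one norming polynomial for each point of the net gives (b). □

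Say that a function $F$ on $S$ has *band* at most $\omega$ and *weight* at most $A$ if
$$F(\xi)=\int e^{\mathrm i\xi(f)}\,\sigma(df)$$
for a complex measure $\sigma$ on $\{f\in\Pi_m:\|f\|\leqslant\omega\}$ with total variation at most $A$. Under products, bands add and weights multiply. Under sums, weights add and the largest band is kept.

The next lemma approximates the indicator of a ball with a band that is only polylogarithmic in $|\mathcal F_k|$. It adapts to real inputs the isolation argument of Valiant and Vazirani (1986), as used by Aspnes et al. (1994) to represent the Boolean OR by polynomials.

**Lemma 6.2.** *Let $k\leqslant m$, $z\in S$, $u>0$ and $0<\eta<1/2$. Put $E=\kappa^4+\log(1/\eta)$. There is a function $\Phi=\Phi_{k,z,u,\eta}:S\to\mathbb R$ such that*

- *$1-\eta\leqslant\Phi(\xi)\leqslant1$ if $|\xi-z|_k\leqslant u$;*
- *$|\Phi(\xi)|\leqslant\eta$ if $|\xi-z|_k\geqslant4u$;*
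- *$|\Phi|\leqslant e^{C\kappa^4}$ on $S$.*

*Its band is at most $C\kappa^4E/u$, and its weight is at most $\exp(C\kappa^3(\kappa+\log E))$.*

*Proof.* Let $M=|\mathcal F_k|$ and $\ell=\lceil\log_2M\rceil+1\leqslant C\kappa$. For $0\leqslant i\leqslant\ell$, set $u_i=u(1+i/\ell)$ and
$$A_i(\xi)=\{f\in\mathcal F_k:|(\xi-z)(f)|\geqslant u_i\}.$$
Say that a set $I\subset\mathcal F_k$ *isolates* $\xi$ if, for some $i<\ell$, the set $I\cap A_i(\xi)$ has exactly one element and this element belongs to $A_{i+1}(\xi)$.

**Step 1.** *A small isolating family.*

Suppose that $|\xi-z|_k\geqslant4u$. Then $A_\ell(\xi)\neq\emptyset$ by Lemma 6.1(b). Since $|A_0|<2^\ell$, there is $i<\ell$ with $|A_{i+1}|\geqslant|A_i|/2$. Choose $j\in\{1,\dots,\ell\}$ with $2^{j-2}<|A_i|\leqslant2^{j-1}$. A random set containing each $f$ independently with probability $2^{-j}$ isolates $\xi$ with probability at least
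$$|A_{i+1}|\,2^{-j}\left(1-|A_i|2^{-j}\right)\geqslant\frac1{16}.$$

By Warren's bound, the tuple $(A_0(\xi),\dots,A_\ell(\xi))$ takes at most $2^{C\kappa}$ values on $S$. Draw $C'\kappa$ independent sets for each $j$, with $C'$ large. A union bound then yields a family $\mathcal I$ of at most $C\kappa^2$ sets such that every $\xi\in S$ with $|\xi-z|_k\geqslant4u$ is isolated by one of them.

**Step 2.** *Band-limited thresholds.*

Put $P=\ell|\mathcal I|\leqslant C\kappa^3$, $\eta'=\eta M^{-P}$ and $\tau=u/\ell$. Let $q\geqslant1$ be the least integer with $4^{1-q}\leqslant\eta'$, so that $q\leqslant CE$.

The probability density proportional to $(\sin(8x/\tau)/x)^{2q}$ has mass at most $4^{1-q}$ outside $[-\tau/2,\tau/2]$. Let $V_i$ be its convolution with the indicator of $\{|x|\leqslant u_i+\tau/2\}$. Then
$$0\leqslant V_i\leqslant1,\qquad V_i(x)\geqslant1-\eta'\ \text{ if }|x|\leqslant u_i,\qquad V_i(x)\leqslant\eta'\ \text{ if }|x|\geqslant u_{i+1}.$$
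The Fourier transform of $V_i$ is bounded by $5u$ and supported in $[-16q/\tau,16q/\tau]$. By Fourier inversion, for $f\in\mathcal F_k$, the function $\xi\mapsto V_i((\xi-z)(f))$ has band at most $C\kappa E/u$ and weight at most $C\kappa E$.

**Step 3.** *The product.* Define
$$\Phi(\xi)=\prod_{i=0}^{\ell-1}\prod_{I\in\mathcal I}\Big(1-\sum_{f\in I}\big(1-V_i((\xi-z)(f))\big)\Big).$$
Each of the $P$ factors has modulus at most $M$, so $|\Phi|\leqslant M^P\leqslant e^{C\kappa^4}$.

If $|\xi-z|_k\leqslant u$, every factor lies in $[1-M\eta',1]$, and $PM\eta'\leqslant\eta$. This gives the first property.

If $|\xi-z|_k\geqslant4u$, take a set $I$ isolating $\xi$, with index $i$ and isolated element $f_0$. The corresponding factor equals
$$V_i((\xi-z)(f_0))-\sum_{f\in I\setminus\{f_0\}}\big(1-V_i((\xi-z)(f))\big),$$
whose modulus is at most $M\eta'$. Hence $|\Phi(\xi)|\leqslant M^P\eta'=\eta$.

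Finally, the band is at most $CP\kappa E/u$ and the weight is at most $(CM\kappa E)^P$. □

*Proof of Proposition 4.2.* Put $r_k=C_0\kappa^{10}/\Omega$, with $C_0\geqslant1$ chosen below. Let $Z_k$ be a maximal subset of $T$ whose mutual $|\cdot|_k$-distances exceed $r_k$. For $z\in Z_k$, define the nonnegative function
$$U_{k,z}=\prod_{t=0}^{2m}\Phi_{k,z,2^tr_k,\eta_t}^2,\qquad\eta_t=\exp\left(-C'\kappa^4(t+1)\right).$$
We claim that, for $C'$ large and independent of $C_0$, every $\xi\in T$ satisfies
$$\sum_{z\in Z_k}U_{k,z}(\xi)\geqslant\frac12,\qquad\sum_{z\in Z_k:\ |\xi-z|_k\geqslant4r_k}U_{k,z}(\xi)\leqslant2^{-k-4}. \tag{8}$$

For the first bound, maximality gives $z\in Z_k$ with $|\xi-z|_k\leqslant r_k$. Then $U_{k,z}(\xi)\geqslant\prod_t(1-\eta_t)^2\geqslant1/2$.

For the second, consider the points $z$ with $2^{t+2}r_k\leqslant|\xi-z|_k<2^{t+3}r_k$, where $t\geqslant0$. The diameter assumption forces $t\leqslant2m$. By Lemma 6.1(a), there are at most $2^{C(\kappa+t)}$ such points. For each of them:

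- the factor of index $t$ in $U_{k,z}(\xi)$ is at most $\eta_t^2$;
- the factors of index at least $t+3$ are at most 1;
- the remaining factors, at most $t+2$ in number, are each at most $e^{C\kappa^4}$.

Summing over $t$ proves (8).

The band of $U_{k,z}$ is at most
$$C\sum_{t\geqslant0}\frac{\kappa^8(t+1)}{2^tr_k}\leqslant\frac{C\Omega}{C_0\kappa^2}.$$
Fix $C_0$ so that the sum of these bounds over $k$ is at most $\Omega$. For a tuple $\mathbf z=(z_0,\dots,z_m)\in\prod_kZ_k$, the product $U_{\mathbf z}=\prod_kU_{k,z_k}$ then has band at most $\Omega$. It has $O(m^2)$ factors $\Phi$, each of weight at most $e^{Cm^4}$. By Lemma 6.1(a), there are at most $2^{Cm^2}$ tuples.

Call $\mathbf z$ *near* $\xi$ if $|\xi-z_k|_k<4r_k$ for all $k\leqslant m$. By (8), for $\xi\in T$ the sum $\Sigma(\xi)=\sum_{\mathbf z}U_{\mathbf z}(\xi)$ is at least $2^{-m-1}$. Also by (8), the tuples which are not near $\xi$ carry a fraction at most $\sum_k2^{-k-3}\leqslant1/4$ of this sum.

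Suppose that no tuple is near both a point of $\operatorname{supp}\pi$ and a point of $\operatorname{supp}\pi'$. Let
$$F=\sum_{\mathbf z}\pm U_{\mathbf z},$$
with the sign $+$ exactly when $\mathbf z$ is near a point of $\operatorname{supp}\pi$. Then $F\geqslant\Sigma/2$ on $\operatorname{supp}\pi$ and $F\leqslant-\Sigma/2$ on $\operatorname{supp}\pi'$. Moreover $F$ has band at most $\Omega$ and weight at most $e^{Cm^6}$. Hence
$$2^{-m-1}\leqslant\int F\,d(\pi-\pi')\leqslant e^{Cm^6}e^{-C_1m^6},$$
which is false for $C_1$ large.

So some tuple is near both a point $\xi\in\operatorname{supp}\pi$ and a point $\xi'\in\operatorname{supp}\pi'$. These satisfy $|\xi-\xi'|_k\leqslant8r_k$ for all $k\leqslant m$. □

### 6.4. Upper bounds in Theorems 3.1 and 3.2

Let $\Gamma_1=(\Gamma^{-1}\Lambda)^{-1}(\Gamma^{-1}\Lambda)$, a compact subset of $G$. We prove that
$$\mathbf E\min_{g\in\Gamma_1}\|g\hat\mu-\mu\|_{(0)}\leqslant C\left(r+(nL)^{-1/2}\right). \tag{9}$$
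By (5), this gives the upper bound in Theorem 3.1.

**Step 1.** *Reductions.*

If $J>e^n$, keep only $\lfloor e^n\rfloor$ samples, for which the right side of (9) is $O(1/n)$. We may thus assume $J\leqslant e^n$.

The exponent in $r$ is smaller than $1/2$. So there is $\epsilon_0>0$ such that $\sqrt{\log N/n}\leqslant Cr$ whenever $J\leqslant n^{\epsilon_0}$. In that case we take $\hat\mu=\tilde\mu$, and (9) follows from (3) and Proposition 4.1 with $m=0$.

There remains the case $n^{\epsilon_0}<J\leqslant e^n$, in which we use the estimator defined by (2). We may assume that $J$ is large, since otherwise $n$ is bounded and (9) is trivial. Note that $2^m\asymp\log N\asymp\log J$ and $\Omega^2\leqslant n\log J/256$. In particular $\Omega\leqslant\lambda$.

**Step 2.** *With probability at least $1-C/N$, the choice $\nu=\mu$, $h_j=\hat g_j^{-1}g_j$ satisfies (2).*

Put $\xi_j=\hat g_j^{-1}g_j\mu$. Since $2^{-m}\sqrt{\log N/n}\leqslant\delta$, the first constraint follows from Proposition 4.1 and (3), for $C_2$ large.

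Given the first two blocks, the $Y_{ij}$ are independent and $Y_{ij}$ has law $\xi_j$. For $\|f\|\leqslant\Omega$, the conditional mean of $T_j(f)$ is therefore
$$e^{-\lambda}\sum_{l=0}^n\frac{(\lambda+\mathrm i\xi_j(f))^l}{l!}.$$
It differs from $e^{\mathrm i\xi_j(f)}$ by at most
$$\sum_{l>n}\frac{(n/4)^l}{l!}\leqslant3e^{-n/3}\leqslant3J^{-1/3}.$$
Moreover,
$$|T_j(f)|\leqslant(1+\Omega^2/\lambda^2)^{n/2}\leqslant e^{32\Omega^2/n}\leqslant J^{1/8},$$
and $T_j$ is $8J^{1/8}$-Lipschitz on $\{f\in\Pi_m:\|f\|\leqslant\Omega\}$.

This ball has dimension at most $C(\log J)^d$, so it has a $1/J$-net with at most $\exp(C(\log J)^{d+1})$ points. At each point of the net, Hoeffding's inequality shows that $J^{-1}\sum_jT_j(f)$ deviates from its mean by more than $J^{-1/4}$ with probability at most $4\exp(-cJ^{1/4})$. A union bound gives the second constraint.

**Step 3.** *Conclusion.*

Work on the event of Step 2, and let $(\hat\mu,h_1,\dots,h_J)$ be the selected solution of (2). Let $\pi$ and $\pi'$ be the empirical distributions of the $\xi_j$ and of the $h_j\hat\mu$.

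By (4), $|\cdot|_m\leqslant C2^m\|\cdot\|_{(m)}$. So the union of the two supports has $|\cdot|_m$-diameter at most $C2^m\delta$, which is at most $4^m/\Omega$ for $J$ large. Also, since $m=O(\log\log J)$,
$$|\hat\pi(f)-\hat\pi'(f)|\leqslant2J^{-1/5}\leqslant e^{-C_1m^6}\qquad(f\in\Pi_m,\ \|f\|\leqslant\Omega).$$
Proposition 4.2, inequality (5) and the first constraint in (2) give indices $j,l$ with
$$\|\xi_j-h_l\hat\mu\|_{(0)}\leqslant C\delta\sum_{k\geqslant0}2^{-k}(k+1)^{10}+C\delta\leqslant C\delta.$$
Applying $(\hat g_j^{-1}g_j)^{-1}$ and (3) gives the required element of $\Gamma_1$. Off the event, the loss is bounded, and $1/N\leqslant r$. This proves (9).

**Step 4.** *The reference sample.*

Suppose that $g_1=\mathrm{Id}$. Given $\hat\mu$, take the sets $\mathcal F_k$ of Lemma 6.1(b) for the affine images of $\hat\mu$, and put
$$D(\xi)=\sum_{k\geqslant0}2^{-k}\max_{f\in\mathcal F_k}|\xi(f)|.$$
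By (4), $D\leqslant C\|\cdot\|_{(0)}$, and $W_1(g\hat\mu,g'\hat\mu)\leqslant CD(g\hat\mu-g'\hat\mu)$ for $g,g'\in\Gamma_1$. The fourth block of the first sample is independent of $\hat\mu$, so
$$\mathbf E\,D(\mu_1^{(n)}-\mu)\leqslant C\sum_{k\geqslant0}2^{-k}\sqrt{\frac{k+1}n}\leqslant\frac C{\sqrt n}.$$
Let $\hat g$ minimize $D(g\hat\mu-\mu_1^{(n)})$ over $\Gamma_1$. The triangle inequality gives
$$W_1(\hat g\hat\mu,\mu)\leqslant C\min_{g\in\Gamma_1}\|g\hat\mu-\mu\|_{(0)}+CD(\mu_1^{(n)}-\mu).$$
With (9), this is the upper bound in Theorem 3.2. □

### 6.5. Lower bounds

Fix $c_0\in(0,1]$. Call $\mu\in\mathcal P_0$ *nondegenerate* if
$$\int|\langle v,x\rangle+b|\,d\mu(x)\geqslant c_0(|v|+|b|)\quad\text{for all }v\in\mathbb R^d,\ b\in\mathbb R.$$
Let $\mathcal A$ be the compact set of invertible affine maps $g$ such that each coordinate $\langle v,x\rangle+b$ of $g$ and of $g^{-1}$ has $|v|+|b|\leqslant4/c_0$. Put
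$$\operatorname{sep}(\mu,\mu')=\min_{g\in\mathcal A}W_1(g\mu,\mu').$$

**Lemma 6.3.** *If $\mu$ and $\mu'$ are nondegenerate, then every probability $\nu$ satisfies*
$$W_G(\nu,\mu)+W_G(\nu,\mu')\geqslant c\operatorname{sep}(\mu,\mu'),$$
*where $c$ depends only on $c_0$ and $d$.*

*Proof.* Since $\operatorname{sep}\leqslant2$, it suffices to consider $a,a'\in G$ and $w\leqslant c_0/2$ with $W_1(a\nu,\mu)\leqslant w$ and $W_1(a'\nu,\mu')\leqslant w$. Then $a\nu$ is nondegenerate with constant $c_0/2$. The map $g=a'a^{-1}$ satisfies $\int|g|\,d(a\nu)\leqslant1+w\leqslant2$, so its coordinates obey the required bound. By symmetry, so do those of $g^{-1}$. Thus $g\in\mathcal A$, and $W_1(g\mu,\mu')\leqslant Cw$. □

We use Le Cam's method in the following form. For two nondegenerate templates $\mu,\mu'$, draw the $g_j$ independently from two priors on $\Lambda$. Let $P,P'$ be the resulting laws of one sample. By Lemma 6.3,
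$$\|P-P'\|_1\leqslant1/J\quad\Longrightarrow\quad\mathcal R\geqslant c\operatorname{sep}(\mu,\mu'). \tag{10}$$

For a probability density $p$ and a complex function $v$ with $\int pv=0$, the inequality $|1+v|\leqslant1+\operatorname{Re}v+|v|^2/2$ gives
$$\int p\,|1+v|\leqslant1+\frac12\int p\,|v|^2. \tag{11}$$

Finally, fix a radial probability density $\chi$ supported in $B/2$, positive on $B/4$, and with $\sqrt\chi$ smooth.

**The term $N^{-\gamma}$.** Take all $g_j=\mathrm{Id}$. Place $D\asymp h^{-d}$ disjoint cubes of side $h$ in $B/4$, with centres $x_l$. Let $\psi\neq0$ be smooth, with integral zero, and supported in the open unit cube centred at the origin. For $\omega\in\{\pm1\}^D$, let $\mu_\omega$ have density
$$\chi(x)+ch^\beta\sum_l\omega_l\,\psi\big((x-x_l)/h\big).$$
These laws belong to $\mathcal P_\beta$ and are nondegenerate for a fixed $c_0$. The Kullback divergences between their $N$-fold products are at most $CNh^{2\beta}$.

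Testing against $h\sum_l(\omega_l-\omega_l')\psi((x-x_l)/h)$ and using the Varshamov–Gilbert bound, we find $e^{cD}$ of these laws at mutual $W_1$-distance at least $ch^{\beta+1}$.

Given $\nu$, list those among them with $W_G(\nu,\mu_\omega)\leqslant c'h^{\beta+1}$. If $\omega_0$ is on the list, Lemma 6.3 places every listed law within $Cc'h^{\beta+1}$ of the set $\mathcal A\mu_{\omega_0}$. This set is covered by $h^{-C}$ balls of radius $c'h^{\beta+1}$. For $c'$ small, the list thus has at most $h^{-C}$ elements.

By Fano's inequality for lists, the list of any estimator contains a uniformly drawn true index with probability at most
$$\frac{CNh^{2\beta}+\log2}{cD-C\log(1/h)}.$$
This is at most $1/2$ for $h=c''N^{-1/(2\beta+d)}$ with $c''$ small. Hence both $\mathcal R$ and $\mathcal R_1$ are at least $cN^{-\gamma}$.

**The term $n^{-1/2}$ in Theorem 3.2.** Let $(\phi_t)$ be a nontrivial one-parameter subgroup of $G$. Let $\mu$ be a small translate of $\chi$ whose mean is not a fixed point of the flow. For small $t>0$, comparing means gives $W_1(\phi_t\mu,\mu)\geqslant ct$, while the Hellinger distance is at most $Ct$.

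The parameter values $(\mu;\mathrm{Id},\dots,\mathrm{Id})$ and $(\phi_t\mu;\mathrm{Id},\phi_{-t},\dots,\phi_{-t})$ differ only in the law of the first sample. Taking $t=c/\sqrt n$ gives $\mathcal R_1\geqslant c/\sqrt n$.

**The term $(nL)^{-1/2}$ in case (a).** We hide the phase of a fast oscillation relative to a slow one. Write $x_1+\mathrm ix_2=\varrho e^{\mathrm it}$. Let $\psi:[0,\infty)\to[0,1]$ be smooth, zero near 0, and equal to 1 on $[1/8,\infty)$. Put
$$q=\varrho^3\cos3t,\qquad u=\psi(\varrho)\cos Mt,\qquad\mu_\pm=\chi\,(1+aq\pm au)\,dx.$$
Here $M\in[C_3L,2C_3L]$ is a multiple of 3 with $M\geqslant6$, and $a=c_3\sqrt{L/n}$. We choose first $C_3$ large, then $c_3\leqslant1/4$ small. Since $L^{2\beta+1}\leqslant n$, we can ensure $aM^\beta\leqslant1$. So $\mu_\pm$ belong to $\mathcal P_\beta$. They are nondegenerate because their densities are at least $\chi/2$.

*Indistinguishability.* Rotate $\mu_+$ by a uniformly chosen even multiple $\theta$ of $\pi/M$, and $\mu_-$ by a uniformly chosen odd multiple. In both cases the rotated density is
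$$p_\theta=\chi\,\big(1+a\varrho^3\cos3(t-\theta)+au\big).$$
Write $p_\theta^{\otimes n}=\sum_{|l|\leqslant3n}b_le^{\mathrm il\theta}$, with $b_l\in L^1$. The two laws of a sample satisfy
$$P_+-P_-=2\sum_{l\text{ odd}}b_{lM}.$$
If $L=n$, then $M>3n$ and $P_+=P_-$.

Otherwise $L=\log J$. By (11), $\|p_\theta\|_1\leqslant1+Ca^2$ when $|\operatorname{Im}\theta|=1$. Shifting the contour in the integral defining $b_l$ gives $\|b_l\|_1\leqslant e^{Cna^2-|l|}$. Hence $\|P_+-P_-\|_1\leqslant8e^{CL-M}\leqslant1/J$.

*Separation.* Let $g\in\mathcal A$ and $w=W_1(g\mu_+,\mu_-)$. Both templates have mean zero and the same scalar covariance matrix. Comparing the first two moments and using the polar decomposition, we find $O\in O(d)$ within $Cw$ of $g$. Thus $W_1(O\mu_+,\mu_-)\leqslant Cw$.

The function $\chi u$ is orthogonal to all polynomials of degree at most three. Testing against the cubic polynomial $q\circ O^{-1}-q$ therefore gives
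$$\|q\circ O^{-1}-q\|_{L^2(\chi)}\leqslant Cw/a.$$
The orbit map embeds the compact manifold $O(d)/\operatorname{Stab}(q)$ smoothly, so it is bi-Lipschitz. Hence $O=O'O''$ with $O''\in\operatorname{Stab}(q)$ and $\|O'-\mathrm{Id}\|\leqslant Cw/a$.

The stabilizer of $q$ preserves the plane of the first two coordinates, and acts on it by the maps $t\mapsto\pm t+2\pi l/3$. Since 3 divides $M$, it preserves $\mu_+$. As $\chi$ is radial,
$$W_1(O\mu_+,\mu_+)=W_1(O'\mu_+,\mu_+)\leqslant Ca\|O'-\mathrm{Id}\|\leqslant Cw.$$
So $W_1(\mu_+,\mu_-)\leqslant Cw$. On the other hand, testing against $u/M$ gives $W_1(\mu_+,\mu_-)\geqslant ca/M$. Therefore
$$\operatorname{sep}(\mu_+,\mu_-)\geqslant ca/M\geqslant c(nL)^{-1/2},$$
and (10) concludes.

**The term $(nL)^{-1/2}$ in case (b).** We now hide the position of a lattice relative to a smooth envelope. Take a nontrivial one-parameter subgroup $(\phi_t)$ of $G$. Choose affinely independent points $y_0,\dots,y_d$ in the interior of $B$, none fixed by the flow. Let $10\sigma$ be their smallest mutual distance, and consider the arcs
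$$I_i=\{\phi_ty_i:|t|\leqslant\tau\}.$$
For all small $\tau$, any law giving mass $1/(d+1)$ to each arc is nondegenerate, with $c_0$ independent of $\tau$. This fixes $\mathcal A$. Now fix $\tau$ so small that:

- $\phi_t\in\Lambda$ for $|t|\leqslant\tau$, and the arcs lie in $B$;
- for $g\in\mathcal A$, each arc $gI_i$ has diameter at most $\sigma$, and its unit tangent stays within $1/2$ of its value at $t=0$.

Let $m=\lceil\log J\rceil+2$ and $b=4\log(em)/\tau$. Fix an even density $\rho_0$ supported in $[-\tau/4,\tau/4]$, with smooth square root. As in (Hörmander, 1983, Section 1.3), let $\rho$ be the convolution of $\rho_0$ with the uniform densities on $[-1/(lb),1/(lb)]$, $1\leqslant l\leqslant m$.

The density $\rho$ is even and supported in $[-\tau/2,\tau/2]$. Its Lipschitz constant and Fisher information are at most those of $\rho_0$. Differentiating the factors in turn gives
$$\|\rho^{(l)}\|_1\leqslant l!\,b^l\quad(0\leqslant l\leqslant m),\qquad\|\rho^{(l)}\|_1\leqslant C\,l!\,b^{l-2}\quad(2\leqslant l\leqslant m). \tag{12}$$

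Let $h=c_4/\sqrt{nm}$ with $c_4$ small, and $\alpha(t)=\int_{t-h/2}^{t+h/2}\rho$. For $v\in\{0,1/2\}$, let $\alpha_v$ be the probability with mass $\alpha(t)$ at each $t\in h(\mathbb Z+v)$. The template $\nu_v$ is the law of $\phi_ty_i$, where $t\sim\alpha_v$ and $i$ is uniform and independent of $t$. Its deformations are $\phi_\theta$ with $\theta\sim\alpha_v$.

*Indistinguishability.* In both cases an observation is $\phi_xy_i$ with $x\in h\mathbb Z$. Given $\theta$, the variable $x$ has law $p_\theta(x)=\alpha(x-\theta)$. So the law of $(x_1,\dots,x_n)$ is the Riemann sum
$$P_v=h\sum_{\theta\in h(\mathbb Z+v)}F(\theta),\qquad F(\theta)=h^{-1}\alpha(\theta)\,p_\theta^{\otimes n}.$$
Poisson's summation formula gives
$$\|P_0-P_{1/2}\|_1\leqslant Ch^m\int\|F^{(m)}(\theta)\|_1\,d\theta.$$

The condition on $J$ implies $m\log^2(em)\leqslant Cn$. We can thus take $y=c\sqrt{m/n}$ with $by\leqslant1/2$. For complex $z$ with $|z|=y$, apply (11) to the first two terms below and (12) to the others:
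$$\Big\|\sum_{l=0}^m\frac{z^l}{l!}\,\partial_\theta^lp_\theta\Big\|_1\leqslant1+Cy^2+C\sum_{l\geqslant2}b^{l-2}y^l\leqslant e^{Cy^2}.$$
Here we used that grouping into cells increases neither the Fisher information nor the $L^1$ norms.

Cauchy's estimate, applied to the $n$-th tensor power of this polynomial in $z$, gives
$$\|\partial_\theta^l(p_\theta^{\otimes n})\|_1\leqslant l!\,y^{-l}e^{Cm}\qquad(l\leqslant m).$$
By (12), also $\int|h^{-1}\alpha^{(l)}|\leqslant l!\,y^{-l}$ for $l\leqslant m$. Leibniz's formula now yields
$$\|P_0-P_{1/2}\|_1\leqslant(Chm/y)^m\leqslant e^{-m}\leqslant1/J$$
for $c_4$ small.

*Separation.* Let $g\in\mathcal A$ and $w=W_1(g\nu_0,\nu_{1/2})$. We show that $w\geqslant ch$, and we may assume that $w<\sigma/(d+1)$.

Every arc $I_i$ then comes within $\sigma$ of some image arc, and that image lies in the ball of centre $y_i$ and radius $3\sigma$. These $d+1$ balls are disjoint, so each contains exactly one image arc. Let $gI_k$ be the one near $y_0$.

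There is a unit vector $e$ whose scalar products with the unit tangents of $I_0$ and $gI_k$ at $t=0$ both have modulus at least $1/\sqrt2$. The functions
$$f(t)=\langle e,\phi_ty_0\rangle,\qquad\tilde f(t)=\langle e,g\phi_ty_k\rangle$$
are therefore strictly monotone on $[-\tau,\tau]$. Changing the sign of $e$ if needed, we have $f'\geqslant c$. Using Lipschitz functions of $\langle e,x\rangle$, multiplied by a cutoff which selects the ball around $y_0$, we get
$$W_1(\tilde f\alpha_0,f\alpha_{1/2})\leqslant Cw.$$

Let $\Psi$ be the distribution function of $\rho$. Since $\rho$ is even and $\tilde f$ is monotone, the distribution function of $\tilde f\alpha_0$ takes its values in $\Psi(h(\mathbb Z+1/2))$. For $x\in h\mathbb Z$ with $|x|\leqslant\tau/2$, the distribution function of $f\alpha_{1/2}$ equals $\Psi(x)$ on $[f(x-h/2),f(x+h/2))$. On this interval, the two distribution functions therefore differ by at least
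$$\min\big(\Psi(x)-\Psi(x-h/2),\ \Psi(x+h/2)-\Psi(x)\big)\geqslant\alpha(x)/2-Ch^2.$$
Each of these intervals has length at least $ch$. Summing over $x$ gives
$$Cw\geqslant ch\,(1/2-Ch)\geqslant c'h$$
for $c_4$ small. Since $h\asymp(n\log J)^{-1/2}$, (10) completes the proof of Theorem 3.1. □

### 6.6. Proof of Corollary 3.4

Apply Theorem 3.1 with $\beta=0$ and $\Lambda=G$, drawing the $g_j$ from the Haar measure. The data have the same law under $\mu$ and under $\nu$. Since $G$ acts by isometries, $W_G$ is a pseudometric. Hence
$$W_G(\nu,\mu)\leqslant\mathbf E\,W_G(\hat\mu,\nu)+\mathbf E\,W_G(\hat\mu,\mu)\leqslant C\left(N^{-1/d}+(nL)^{-1/2}\right),$$
and we let $J\to\infty$.

For optimality, take the templates $\mu_\pm$ of case (a) with $L=n$. Averaging the identity $P_+=P_-$ over $G$ shows that they satisfy the hypothesis. Since $G\subset\mathcal A$, we have $W_G(\mu_+,\mu_-)\geqslant\operatorname{sep}(\mu_+,\mu_-)\geqslant c/n$. □
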